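# Efficient Evaluation from Many Loggers under Unknown Click-Rate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The logs of an interactive system come from many policies that ran at different times, and click rates change over that time. Pooling the logs can then mistake a change in user activity for a difference between policies. We study the evaluation of a new policy when every click probability is scaled by an arbitrary unknown time-dependent factor. The loggers may be deterministic and need only cover the new policy jointly.

We analyze an estimator with no tuning parameters, a ratio of two matrix permanents. A finite-sample bound shows that it attains the efficiency bound for click data, which is an effective resistance in the network of overlaps between loggers. The number $m$ of loggers is unrestricted. It suffices that each is connected to the production logger by the equivalent of slightly more than logarithmically many clicks. In general no estimator can avoid the logarithm, while maximum likelihood can require order $m$ clicks per log. The results hold for the general biased sampling model, and hence for ratios of normalizing constants.

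## 1 Introduction

Offline evaluation would be most useful if it could draw on the entire history of a system. A single past policy rarely takes all the actions that a new policy would take, but hundreds of releases together often do. The Balanced IPS estimator of Agarwal, Basu, Schnabel and Joachims [1] exploits this by treating all logs as one sample from the average logging policy.

This requires users to respond in the same way in every log. Historic policies were not run side by side, however, and seasons, promotions and interface changes move the overall click rate. The Balanced IPS estimator credits each such movement to the actions that were favored at the time. Comparing policies within each log avoids the confusion, but only logs that cover the new policy on their own can then be used.

In this paper, we determine how accurately logs can be combined when the click rate is subject to unknown multiplicative shifts. Two loggers that sometimes agree can be calibrated against each other, so the loggers form a network. The difficulty is that every logger brings an unknown calibration constant. The biases caused by estimating these constants do not average out, and with many loggers they can dominate the error of maximum likelihood.

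We show that a ratio of two permanents avoids this problem. Let $R$ be the efficiency bound, and let $r$ be the largest effective resistance between a logger and the production logger. The estimator has squared relative error at most $(1+o(1))R$ whenever $r\log(2m/R)\to0$, whatever the shape of the network and the size of the shifts. It also satisfies the corresponding bound for every subset of the logs that includes the production log, so poorly connected logs need not be removed. We then show that neither the constant in front of $R$ nor the order of the logarithmic condition can be improved in general.

## 2 Related Work

Agarwal et al. [1] introduced the Balanced and Weighted IPS estimators for multiple loggers, and observed that discarding a log can improve the former. Kallus et al. [2] derived the semiparametric efficiency bound, and Huh and Seo [3] optimized over a general class of IPS weights. These works assume a common reward distribution, and their efficiency results keep the number of loggers fixed. For changing rewards, Jagerman et al. [4] discount old data in the IPS estimator.

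Given the click counts, our model is the biased sampling model of Vardi [5]. Its maximum likelihood estimator is also known as reverse logistic regression [7] and as MBAR [9]; see also Kong et al. [8]. Gill et al. [6] proved its efficiency for fixed $m$, and our $R$ is this classical variance written in network form. The finite-sample bounds of Clémençon and Laforgue [10] have constants that depend on $m$. To our knowledge, efficiency for general networks with unrestricted $m$ was not known. Laplacians and resistances also govern fixed-effect regression [11] and pairwise comparisons [12].

Averaging over assignments of samples to distributions is a known device. It appears in infinite swapping [13] and weighted conformal prediction [14], and Harchaoui et al. [15] prove limit theorems for related statistics with a fixed kernel. Our contribution is the finite-sample analysis, which allows deficient support and needs no spectral gap.

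The proof runs simulated tempering [16] on the logged clicks. Tan et al. [17] resample stored data in this way to solve the likelihood equations. We instead use each click at most once, as in Wilson's stack representation of a random walk [18]. Our bound on visit counts follows the excursion argument of Kahn et al. [19], and one lower bound uses moment matching [20].

## 3 Problem Setting

Contexts $x$ are drawn independently from an unknown distribution $\Pr$, and actions $y$ belong to a countable set. We write $z=(x,y)$ and $\pi(z)=\pi(y\mid x)$. There are $m$ logging policies $\pi_1,\dots,\pi_m$ and a target policy $\bar\pi$. As in [1], they are fixed in advance and can be evaluated at any $z$. We call $\pi_1$ the production policy.

Log $i$ contains $n_i$ independent impressions. Its $j$-th impression is clicked with probability $c_{ij}\,\delta(x,y)$. Both the function $\delta\ge0$ and the *shifts* $c_{ij}>0$ are unknown, and they are arbitrary as long as these products are at most one.

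Let $\nu(dx,y)=\Pr(dx)\,\delta(x,y)$. All integrals are with respect to $\nu$. The utility of a policy is $U(\pi)=\int\pi$, which we assume is positive for the policies above. The scale of $\delta$ is not identifiable, so we estimate a ratio.

**Definition 3.1 (Lift).** The lift of the target policy is $\theta=U(\bar\pi)/U(\pi_1)$. The error of an estimator $\tilde\theta$ is
$$\operatorname{err}(\tilde\theta)=\Big(\mathbb E\min\{(\tilde\theta/\theta-1)^2,\,1\}\Big)^{1/2}.$$

We condition throughout on the number $k_i\ge1$ of clicks in each log. The clicked pairs are then independent, and those in log $i$ have density
$$p_i=\pi_i/U(\pi_i).$$
We also put $\bar p=\bar\pi/U(\bar\pi)$. The shifts have disappeared, but the normalizing constants $U(\pi_i)$ are unknown. Estimators are functions of the clicks. Section 7.1 discusses the unclicked impressions.

List the $K=\sum_ik_i$ clicks as $z_1,\dots,z_K$, where $z_s$ comes from log $i(s)$ and $i(1)=1$. Let $\mathcal S$ be the $\sigma$-field generated by the symmetric functions of this list. From here on we use only that the policies are known, nonnegative, integrable functions.

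## 4 Balanced IPS under Shifts

The Balanced IPS estimate of $U(\pi)$ is
$$\hat U_{bal}(\pi)=\sum_{s=1}^K\frac{\pi(z_s)}{\sum_in_i\pi_i(z_s)}.$$
Its expectation weights each $z$ by the average shift in the logs that can produce $z$. This can reverse a comparison, as the example in Table 1 shows.

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| $\delta(x,y_1)$ | 0.2 | 0.2 | 0.2 |
| $\delta(x,y_2)$ | 0.1 | 0.1 | 0.1 |
| action of $\pi_1$ | $y_1$ | $y_1$ | $y_1$ |
| action of $\pi_2$ | $y_1$ | $y_2$ | $y_2$ |
| action of $\bar\pi$ | $y_1$ | $y_2$ | $y_1$ |

*Table 1: Three equally likely contexts and deterministic policies.*

The lift is $5/6$. Suppose the logs have equal size, with shift $1$ in the first and $3$ in the second. The Balanced IPS estimates then have expectations $0.9/3$ for $\bar\pi$ and $0.8/3$ for $\pi_1$, so with enough data the worse policy wins. The Naive and Weighted IPS estimators do not apply, because neither logger has support for $\bar\pi$.

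The information needed for a correction is present, since both loggers take the same action at $x_1$. The next estimator uses all agreements of this kind at once.

## 5 Permanent IPS Estimator

The permanent of a $K\times K$ matrix is $\operatorname{per}A=\sum_\sigma\prod_sA_{s\sigma(s)}$, where the sum is over all permutations.

**Definition 5.1 (Permanent IPS Estimator).** Let $A_{st}=\pi_{i(s)}(z_t)$, and let $\bar A$ be $A$ with its first row replaced by $(\bar\pi(z_t))_t$. Then
$$\hat\theta=\frac{\operatorname{per}\bar A}{\operatorname{per}A}.$$

The denominator is almost surely positive, because the diagonal of $A$ is.

For the analysis we normalize the rows. Let $B_{st}=p_{i(s)}(z_t)$. For a probability density $f$, let $B^f$ be $B$ with first row $(f(z_t))_t$, and put $T_f=\operatorname{per}B^f/\operatorname{per}B$. Then
$$\hat\theta/\theta=T_{\bar p},\qquad T_{p_1}=1.$$

Write $\mathbb E^f$ for expectation when $z_1$ is drawn from $f$ and the other clicks are unchanged. If $G\ge0$ is symmetric, averaging the joint density over permutations gives $\mathbb E^fG=\frac1{K!}\int G\operatorname{per}B^f\,d\nu^K$. Applying this to both $f$ and $p_1$ yields
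$$\mathbb E[G\,T_f]=\mathbb E^f\big[G\,\mathbf 1\{\operatorname{per}B>0\}\big].\tag{1}$$

**Proposition 5.2 (Bias of Permanent IPS Estimator).** *We always have $\mathbb E\hat\theta\le\theta$. If $\pi_1$ has support for $\bar\pi$, meaning that $\bar\pi>0$ implies $\pi_1>0$ $\nu$-almost everywhere, then $\hat\theta$ is unbiased and*
$$\hat\theta=\mathbb E\big[\bar\pi(z_1)/\pi_1(z_1)\mid\mathcal S\big].$$

*Proof.* The first claim is (1) with $G=1$. Under the support condition, the indicator in (1) equals one almost surely for $f=\bar p$. Hence $\mathbb E[GT_{\bar p}]=\mathbb E^{\bar p}G=\mathbb E[G\,\bar p(z_1)/p_1(z_1)]$ for every symmetric $G\ge0$. ∎

The estimator also has a monotonicity property that Balanced IPS lacks.

**Theorem 5.3.** *Let $\hat\theta'$ be the estimator after adding clicks from any loggers, old or new. If $\pi_1$ has support for $\bar\pi$, then $\mathbb E\ell(\hat\theta')\le\mathbb E\ell(\hat\theta)$ for every convex loss $\ell$. Without support, this holds for every nonincreasing convex loss, and $\mathbb E|\hat\theta'-\theta|\le2\,\mathbb E|\hat\theta-\theta|$.*

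*Proof.* Use primes for the enlarged data. Matching each new row to its own click shows that, under $\mathbb E^{\bar p}$, $\operatorname{per}B>0$ almost surely implies $\operatorname{per}B'>0$. Let $G\ge0$ be symmetric in the enlarged list. Applying (1) first with the new clicks held fixed, and then to the enlarged list, gives
$$\mathbb E[G\hat\theta]=\theta\,\mathbb E^{\bar p}[G\mathbf 1\{\operatorname{per}B>0\}]\le\theta\,\mathbb E^{\bar p}[G\mathbf 1\{\operatorname{per}B'>0\}]=\mathbb E[G\hat\theta'].$$
Thus $\mathbb E[\hat\theta\mid\mathcal S']\le\hat\theta'$, with equality under support. Jensen's inequality gives the claims about $\ell$. Finally, $\mathbb E\hat\theta'\le\theta$ implies
$$\mathbb E|\hat\theta'-\theta|\le2\,\mathbb E(\theta-\hat\theta')_+\le2\,\mathbb E(\theta-\hat\theta)_+.\qquad∎$$

In the example of Table 1, let $u_j$ and $v_j$ count the clicks at $x_j$ in the first and second log. Counting matchings gives
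$$\hat\theta=\frac1{k_1}\Big(u_1+u_3+v_2\,\frac{u_1}{v_1+1}\Big).$$
The factor $u_1/(v_1+1)$ converts clicks in the second log to the scale of the first. The added one in its denominator is the familiar correction for the bias of a ratio. The next section shows that the permanent makes such a correction on every network.

## 6 Error of the Permanent IPS Estimator

### 6.1 The Overlap Network

Join logger $i$ to each pair $z$ by a conductance with density $k_ip_i(z)$. Define
$$D=\sum_ik_ip_i,\qquad Q_i=\frac{k_ip_i}{D},\qquad C_{ij}=\int D\,Q_iQ_j.$$
Eliminating the pairs $z$ leaves a graph on the loggers with conductances $C_{ij}$. Since $\sum_jC_{ij}=k_i$, its Laplacian is $L=\operatorname{diag}(k)-C$. Writing $Qv=\sum_iQ_iv_i$, we have
$$v^\top Lv=\sum_ik_i\int(v_i-Qv)^2p_i.\tag{2}$$

**Definition 6.1 (Resistances).** Suppose the graph is connected and $D>0$ almost everywhere on $\{\bar p>0\}$. Put $g=(\bar p-p_1)/D$ and $b_i=k_i\int gp_i$. The resistance of the target is
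$$R=R_{bal}+b^\top L^+b,\qquad R_{bal}=\int\frac{(\bar p-p_1)^2}{D}.$$
The resistance between loggers $i$ and $1$ is $r_i=(e_i-e_1)^\top L^+(e_i-e_1)$, and
$$r=\max\{1/k_1,r_2,\dots,r_m\}.$$
If either supposition fails, we set $R=r=\infty$.

Informally, $1/r_i$ is the number of clicks available for calibrating log $i$ against log 1, counting all indirect routes.

Suppose $R<\infty$. Since $\sum_ib_i=0$, there is a vector $a$ with $La=b$ and $a_1=0$. Define the *potential* $\varphi=g+Qa$, setting it to zero where $D=0$. It satisfies
$$\int\varphi p_i=a_i,\qquad\sum_ik_i\int(\varphi-a_i)^2p_i=R,\qquad\int\varphi\,(\bar p-p_1)=R.\tag{3}$$
The first identity restates $b+Ca=\operatorname{diag}(k)a$. The second follows from (2), because the cross term between $g$ and $Qa-a_i$ sums to zero. The left side of the third is $\int g^2D+a^\top b=R$. In addition, the Cauchy–Schwarz inequality gives
$$|a_i|\le\sqrt{r_i\,a^\top La}\le\sqrt{rR}.\tag{4}$$

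By (3), the sum of independent variables
$$\Psi=\sum_{s=1}^K\big(\varphi(z_s)-a_{i(s)}\big)$$
has mean zero and variance $R$. It is a symmetric function of the clicks.

### 6.2 The Main Bound

**Theorem 6.2.** *Let $I$ be any set of logs containing log 1, and compute $R_I$ and $r_I$ from these logs alone. Suppose $R_I\le1$ and $\sqrt{2r_I}\le\varepsilon\le1/4$, and put*
$$\eta=12\sqrt m\,\exp\Big(-\frac{\varepsilon^2}{8r_I}\Big).$$
*Then the estimator computed from all $m$ logs satisfies*
$$\big|\mathbb E\hat\theta/\theta-1\big|\le\eta,\qquad\operatorname{err}(\hat\theta)\le\sqrt{\frac{R_I}{1-2\varepsilon}}+\sqrt\eta.$$
*If $I$ contains all the logs, then moreover*
$$\hat\theta/\theta-1=\Psi+\rho_1+\rho_2,\qquad\mathbb E\rho_1^2\le10\,\varepsilon R,\qquad\mathbb E|\rho_2|\le\eta.$$

We prove this by comparing $\hat\theta$ with an oracle that knows the functions $Q_i$ and replays the clicks along a random walk. Until the end of the proof, all network quantities refer to $I$ and we drop the subscript. The permanents and $\mathcal S$ still refer to all clicks.

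**The replay.** Put the clicks of each log $i\in I$ on a stack. Below these $k_i$ *real* clicks, place infinitely many independent *fictitious* clicks with density $p_i$. Start at $I_0=1$. At time $t$, remove the top click $Z_t$ from stack $I_t$, and choose $I_{t+1}=j$ with probability $Q_j(Z_t)$.

No click is used twice, so $(I_t)$ is exactly the Markov chain with transition probabilities $C_{ij}/k_i$. Stop at the time $\tau$ of its $N$-th return to logger 1, where
$$N=\lfloor(1-\varepsilon)k_1\rfloor,\qquad\lambda=N/k_1\in[1-2\varepsilon,\,1-\varepsilon].$$
The lower bound on $\lambda$ uses $1/k_1\le r\le\varepsilon$. Let $V_i$ be the number of clicks drawn from stack $i$, so that $V_1=N$. Let $F$ be the event that some fictitious click is drawn.

**Lemma 6.3.** *We have $\mathbb EV_i=\lambda k_i$, $\operatorname{Var}V_i\le2rk_i^2$, and $\mathbb P(F)\le m\exp(-\varepsilon^2/(4r))$.*

*Proof.* Fix $i\ne1$. A random walk on a network reaches a given vertex before returning to its start with probability equal to the effective conductance between them, divided by the total conductance at the start [21, Chapter 9]. An excursion from 1 therefore reaches $i$ with probability $\alpha=1/(k_1r_i)$. If it does, its number of visits to $i$ is geometric on $\{1,2,\dots\}$ with parameter $\beta=1/(k_ir_i)$.

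The $N$ excursions are independent. Hence $\mathbb EV_i=N\alpha/\beta=\lambda k_i$ and $\operatorname{Var}V_i\le2N\alpha/\beta^2\le2r_ik_i^2$. Summing the geometric series gives, for $0<\gamma<1$,
$$\mathbb E(1-\beta\gamma)^{-V_i}=\Big(1+\frac{\alpha\gamma}{1-\gamma}\Big)^N.$$
By Markov's inequality with $\gamma=1-\sqrt\lambda\ge\varepsilon/2$,
$$\mathbb P(V_i>k_i)\le\exp\Big(-\frac1{r_i}\Big(\gamma-\frac{\lambda\gamma}{1-\gamma}\Big)\Big)=\exp(-\gamma^2/r_i).$$
A union bound completes the proof. ∎

For a probability density $f$, define the balanced sum over the replayed clicks,
$$S_f=\frac1\lambda\sum_{t<\tau}\frac{f(Z_t)}{D(Z_t)}.$$
Given the past, $Z_t$ has density $p_{I_t}$. Lemma 6.3 therefore gives $\mathbb ES_f=1$ for $f\in\{\bar p,p_1\}$.

The following lemma is the central step. It relates the replay, which depends on the unknown utilities, to the permanent.

**Lemma 6.4.** *Almost surely, $\mathbb E[S_f\mathbf 1_{F^c}\mid\mathcal S]\le T_f$.*

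*Proof.* It suffices to show that
$$\mathbb E[G\,S_f\mathbf 1_{F^c}]\le\mathbb E^fG\tag{5}$$
for every symmetric $G\ge0$. Indeed, replacing $G$ by $G\mathbf 1\{\operatorname{per}B>0\}$ leaves the left side unchanged and, by (1), turns the right side into $\mathbb E[GT_f]$.

Call a sequence $i_0,\dots,i_n$ *admissible* if it consists of $N$ excursions from 1 and each $i$ occurs at most $k_i$ times among $i_0,\dots,i_{n-1}$. Summing over the itinerary of the walk, the left side of (5) equals
$$\frac1N\sum_{\text{admissible}}\ \sum_{t<n}\ \int\tilde G(w_0,\dots,w_{n-1})\,\frac{k_1f(w_t)}{D(w_t)}\prod_{s<n}p_{i_s}(w_s)Q_{i_{s+1}}(w_s)\,d\nu^n.\tag{6}$$
Here $\tilde G$ is $G$ averaged over the real clicks that the sequence leaves undrawn.

Fix a term in which time $t$ belongs to the $e$-th excursion, and let $u\le t$ be the start of that excursion. Since $k_ip_iQ_j=k_jp_jQ_i$ and $i_u=1$, a telescoping product gives
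$$\frac{k_1f(w_t)}{D(w_t)}\,p_{i_t}(w_t)\prod_{s=u}^{t-1}p_{i_s}(w_s)Q_{i_{s+1}}(w_s)=f(w_t)\,Q_{i_t}(w_t)\prod_{s=u}^{t-1}p_{i_{s+1}}(w_s)Q_{i_s}(w_s).\tag{7}$$

To interpret the right side, draw the data as under $\mathbb E^f$. Set aside $z_1$, which now has density $f$, so that stack 1 has $k_1-1$ real clicks. Then run the following experiment, never reusing a click from a stack.

1. Run $e-1$ excursions from logger 1.
2. Choose a logger with probabilities $Q_i(z_1)$, and walk from it until first reaching logger 1.
3. Repeat step 2 with fresh random choices.
4. Run $N-e$ further excursions from logger 1.

Consider the event that step 2 follows $i_t,i_{t-1},\dots,i_u$, step 3 follows the rest of the $e$-th excursion starting at $i_{t+1}$, and steps 1 and 4 follow the other excursions of the sequence. After substituting (7), the integral in (6) is the expectation of $G$ on this event.

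To verify this, note that $w_t$ now plays the role of $z_1$, and that $w_s$ is drawn from stack $i_{s+1}$ for $u\le s<t$. The experiment thus draws one click fewer from stack 1, and the same number as before from every other stack. Every log has the same number of undrawn real clicks as before. Since $G$ is symmetric, averaging over them gives the same function $\tilde G$.

For fixed $e$, different pairs of a sequence and a time $t$ give disjoint events. Their contributions sum to at most $\mathbb E^fG$. Averaging over $e=1,\dots,N$ proves (5). ∎

*Proof of Theorem 6.2.* We first compute the error of the replay. Since $g=\varphi-Qa$ and $I_0=I_\tau$,
$$\lambda(S_{\bar p}-S_{p_1})=\sum_{t<\tau}g(Z_t)=M+J,$$
where
$$M=\sum_{t<\tau}\big(\varphi(Z_t)-a_{I_t}\big),\qquad J=\sum_{t<\tau}\big(a_{I_{t+1}}-Qa(Z_t)\big).$$
Both are stopped martingales with mean zero. Summing conditional variances, and using (2), (3) and $\mathbb EV_i=\lambda k_i$, gives
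$$\mathbb EM^2=\lambda R,\qquad\mathbb EJ^2=\lambda\,a^\top La\le\lambda R.$$

Given all real and fictitious clicks, $J$ is still a stopped martingale. Its increments are bounded, and the conditional mean of $\tau$ is almost surely finite. Hence $\mathbb E[J\mid\mathcal S]=0$. With $\Delta_f=T_f-\mathbb E[S_f\mid\mathcal S]$, we obtain
$$\hat\theta/\theta-1=T_{\bar p}-T_{p_1}=\frac{\mathbb E[M\mid\mathcal S]}{\lambda}+\rho_2,\qquad\rho_2=\Delta_{\bar p}-\Delta_{p_1}.\tag{8}$$

Next we bound $\rho_2$. Let $f\in\{\bar p,p_1\}$. By Lemma 6.4, the variable $T_f-\mathbb E[S_f\mathbf 1_{F^c}\mid\mathcal S]$ is nonnegative. Its mean is at most $\mathbb E[S_f\mathbf 1_F]$, because $\mathbb ET_f\le1=\mathbb ES_f$. Therefore
$$\mathbb E|\Delta_f|\le2\,\mathbb E[S_f\mathbf 1_F]\le2\,\|S_f\|_2\sqrt{\mathbb P(F)}.$$
The variable
$$N(1-S_{p_1})=\sum_{t<\tau}\big(\mathbf 1\{I_{t+1}=1\}-Q_1(Z_t)\big)$$
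is a stopped martingale with variance at most $N$. Thus $\|S_{p_1}\|_2\le\sqrt2$, and $\|S_{\bar p}\|_2\le\sqrt2+2\sqrt{R/\lambda}\le3\sqrt2$. Lemma 6.3 now gives
$$\mathbb E|\rho_2|\le8\sqrt2\,\sqrt{\mathbb P(F)}\le\eta.$$

The first term on the right of (8) has mean zero and second moment at most $R/\lambda$. Also, $\mathbb E\min\{\rho_2^2,1\}\le\eta$. The bounds on the bias and on $\operatorname{err}(\hat\theta)$ follow.

Finally, suppose $I$ contains all the logs, and put $\rho_1=\mathbb E[M/\lambda-\Psi\mid\mathcal S]$. The difference $M-\Psi$ is a sum of centered terms over the fictitious clicks that were drawn, minus a sum over the real clicks that were not. The first sum is a stopped martingale. Given the walk and the clicks it drew, the undrawn clicks are independent with their original laws. Hence
$$\mathbb E(M-\Psi)^2=\sum_i\mathbb E|V_i-k_i|\int(\varphi-a_i)^2p_i\le\big(1-\lambda+\sqrt{2r}\big)R\le3\varepsilon R.$$
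Moreover, $\|M/\lambda-M\|_2=(1-\lambda)\sqrt{R/\lambda}\le\sqrt{2\varepsilon R}$. Thus $\mathbb E\rho_1^2\le(\sqrt3+\sqrt2)^2\varepsilon R\le10\,\varepsilon R$. ∎

**Corollary 6.5.** *Suppose $0<R\le1$.*

1. *If $1/r\ge128\log(12\sqrt m/R)$, then $\operatorname{err}(\hat\theta)^2\le6R$.*
2. *Along any sequence of problems with $r\log(2m/R)\to0$, we have $\operatorname{err}(\hat\theta)^2\le(1+o(1))R$. If also $\|g\|_\infty^2/R\to0$, then $(\hat\theta/\theta-1)/\sqrt R$ converges in law to a standard normal variable.*

*Proof.* For the first claim take $\varepsilon=1/4$, so that $\eta\le R$. For the second, note that $\eta/R\to0$ for every fixed $\varepsilon$, and let $\varepsilon$ decrease slowly. By (4), the summands of $\Psi$ are bounded by $\|g\|_\infty+2\sqrt{rR}=o(\sqrt R)$, so Lindeberg's theorem applies. ∎

The policies, the reward function, the shifts and $m$ may all change along the sequence.

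### 6.3 Quantifying the Cost of Shifts

The two estimators of [1] provide natural benchmarks. The term $R_{bal}$ is the second-moment term for balanced weighting when the normalizing constants are known. Alternatively, one can estimate the lift inside each log by a ratio of IPS estimates. Its first-order relative variance is $\chi_i/k_i$, where $\chi_i=\int(\bar p-p_1)^2/p_i$. Weighting these estimates optimally gives
$$R_{weight}=\Big(\sum_ik_i/\chi_i\Big)^{-1}.$$

Call $(h_1,\dots,h_m)$ a *flow* if $\sum_ih_i=\bar p-p_1$ and $\int h_i=0$ for every $i$. Its energy is $\sum_i\int h_i^2/(k_ip_i)$.

**Proposition 6.6.** *Suppose $R<\infty$. Then $R$ is the least energy of a flow, and*
$$R_{bal}\le R\le R_{weight}.$$
*If there is a probability density $p_0$ with $p_i\ge\omega p_0$ for all $i$, then*
$$R\le(1+1/\omega)R_{bal},\qquad r\le\frac{2}{\omega\min_ik_i}.$$

*Proof.* The first claim is Thomson's principle. By (3), $h_i=k_ip_i(\varphi-a_i)$ is a flow of energy $R$. Any flow of finite energy satisfies $\sum_i\int(\varphi-a_i)h_i=R$, so its energy is at least $R$ by Cauchy–Schwarz. Flows in which each $h_i$ is a multiple of $\bar p-p_1$ give the upper bound $R_{weight}$. The lower bound $R_{bal}$ holds by definition.

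Under the last assumption, (2) gives $v^\top Lv\ge\omega\min_t\sum_ik_i(v_i-t)^2$. Hence $d^\top L^+d\le\omega^{-1}\sum_id_i^2/k_i$ whenever $\sum_id_i=0$. Apply this to $d=e_i-e_1$ and to $d=b$, using $b_i^2\le k_i^2\int g^2p_i$. ∎

For example, suppose every release sends a fixed share of its traffic to a common holdback policy, and the utilities are comparable. Then logarithmically many clicks per release suffice, and arbitrary shifts cost only a constant factor relative to $R_{bal}$.

## 7 Optimality

### 7.1 Can another estimator improve on $R$?

We give a finite-sample form of the classical information bound, so that it applies when $m$ grows.

**Theorem 7.1.** *Fix a problem with $0<R<\infty$ and bounded $g$, and put $\kappa=\sqrt r+\|g\|_\infty/\sqrt R$. For every $\gamma\in(0,1/3]$ and every estimator $\tilde\theta$,*
$$\sup_{(1-\gamma)\delta\le\delta'\le(1+\gamma)\delta}\operatorname{err}_{\delta'}(\tilde\theta)^2\ \ge\ \frac{R}{(1+\gamma)^2\big((1-\gamma)^{-4}+10\kappa^2/\gamma^2\big)}.$$

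*Proof.* Let $\delta_t=(1+t\varphi)\delta$ for $|t|\le t_0=\gamma/(\kappa\sqrt R)$. By (4), $|t\varphi|\le\gamma$. If necessary, scale all shifts down to keep click probabilities at most one. This does not affect the law of the clicks.

By (3) and $a_1=0$, the lift is exactly $\theta_t=\theta(1+tR)$, and $|tR|=|t\int\varphi\bar p|\le\gamma$. The click densities are $p_i(1+t\varphi)/(1+ta_i)$, so the Fisher information is
$$\sum_ik_i\int\frac{(\varphi-a_i)^2\,p_i}{(1+t\varphi)(1+ta_i)^3}\le\frac{R}{(1-\gamma)^4}.\tag{9}$$

We use the van Trees inequality [22] with the squared-cosine prior. In a smooth family on $[-t_0,t_0]$ with information at most $\mathcal I$, it shows that every estimator of $t$ has maximal mean squared error at least $1/(\mathcal I+10/t_0^2)$.

Clip $\tilde\theta$ to $[\theta(1-\gamma),\theta(1+\gamma)]$. This does not increase its error, and makes the cap in Definition 3.1 inactive. Applying the inequality to $(\tilde\theta/\theta-1)/R$ and using $\theta_t\le(1+\gamma)\theta$ gives the claim. ∎

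Under the conditions for normality in Corollary 6.5, we have $\kappa\to0$. Taking $\gamma=\sqrt\kappa$ gives the lower bound $(1-o(1))R$ over a shrinking neighborhood.

Unclicked impressions add little when clicks are rare. To see this, drop the conditioning, let $k_i$ be the expected click counts, and divide the shifts in log $i$ by $1+ta_i$ along the path $\delta_t$. The information in the complete logs is then the sum in (9), with each impression's contribution divided by one minus its click probability. If these probabilities stay below $\mu$, the lower bound loses at most a factor $1-\mu$.

### 7.2 Are logarithmically many clicks necessary?

Consider a single context with actions $1,\dots,m$, and put $m'=m-1$. Logger 1 always takes action 1. Logger $i\ge2$ chooses uniformly between actions 1 and $i$. The target is uniform on $2,\dots,m$. Each log has $k$ clicks, and
$$\frac{\delta(i)}{\delta(1)}=\frac1{q_i}-1,\qquad q_i\in[1/3,\,2/3].$$
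The number $Y_i$ of clicks on action 1 in log $i$ is binomial with parameters $k$ and $q_i$. The lift is the average of $1/q_i-1$.

There is only one flow of finite energy. It carries the target's share $w_i$ of clicks on action $i$ through logger $i$ to action 1. Since $\sum_iw_i=1$ and $w_i\le4/m'$,
$$R=\sum_{i\ge2}\frac{w_i^2}{kq_i(1-q_i)}\in\Big[\frac4{m'k},\ \frac{18}{m'k}\Big].$$
Proposition 6.6 with $\omega=1/3$ gives $1/k\le r\le6/k$. By Corollary 6.5, $\operatorname{err}(\hat\theta)^2\le6R$ throughout this family once $k\ge C\log m$, for an absolute constant $C$.

**Theorem 7.2.** *In this family, every estimator satisfies*
$$\sup_q\operatorname{err}(\tilde\theta)\ge\frac38\Big(8^{-k}-\frac1{\sqrt{m'}}\Big).$$
*In particular, if $k\le\frac14\log_8m'$ and $m\to\infty$, its worst squared error exceeds $R$ by a factor of order at least $\sqrt m$.*

*Proof.* Let $n=k+1$, and let $j$ be binomial with parameters $n$ and $1/2$. Define two priors for $q=(n+j)/(3n)$ by conditioning $j$ to be even or odd. An $n$-th finite difference annihilates polynomials of degree at most $k$. Drawing the $q_i$ independently from either prior therefore gives the same law for the data.

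The two prior means of $\theta$ differ by
$$2^{-k}\sum_{j=0}^n(-1)^j\binom nj\frac{3n}{n+j}=\frac{3\cdot2^{-k}}{\binom{2n}{n}}\ge\frac32\,8^{-k}.$$
Under each prior, $\theta$ has standard deviation at most $3/(4\sqrt{m'})$. By the triangle inequality, any estimator has
$$\|\tilde\theta-\theta\|_2\ge\frac34\Big(8^{-k}-\frac1{\sqrt{m'}}\Big)$$
under one of them. We may clip $\tilde\theta$ to $[1/2,2]$, after which $\min\{|\tilde\theta/\theta-1|,1\}\ge|\tilde\theta-\theta|/2$. ∎

### 7.3 How does $\hat\theta$ compare with maximum likelihood?

In the same family, Vardi's maximum likelihood estimator $\hat\theta_{ml}$ is the average of $k/Y_i-1$, read as infinite if some $Y_i=0$.

**Proposition 7.3.** *If all $q_i=1/2$ and $k\le m'/72$, then*
$$\operatorname{err}(\hat\theta_{ml})^2\ge\frac{m'}{32k}\,R.$$

*Proof.* Here $\theta=1$ and $R=4/(m'k)$. Put $d_i=Y_i/k-1/2$. The inequality $1/y\ge4-4y+(1-2y)^2$ on $(0,1]$ shows that $\hat\theta_{ml}-1$ is at least the average of $4d_i^2-4d_i$. This average has mean $1/k$. Its variance is at most $9/(m'k)$, because $|4d_i^2-4d_i|\le6|d_i|$.

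By Chebyshev's inequality, the average is at least $1/(2k)$ with probability at least $1/2$. Hence $\operatorname{err}(\hat\theta_{ml})^2\ge1/(8k^2)$. ∎

Maximum likelihood thus needs order $m$ clicks per log to come within a constant factor of $R$ in this family. The Permanent IPS Estimator needs order $\log m$.

### 7.4 How can we compute $\hat\theta$?

Both matrices have nonnegative entries. The randomized algorithm of Jerrum et al. [23] approximates such a permanent within a factor $1\pm\xi$, with high probability, in time polynomial in the input size and $1/\xi$. Choosing $\xi=o(\sqrt R)$ and failure probability $o(R)$ preserves the asymptotic guarantees. The polynomial has high degree, so this does not yet give a method for very large logs.

## 8 Conclusion

We showed that logs collected at different times can be combined efficiently under arbitrary multiplicative shifts in the click rate, even when the loggers are numerous and deterministic. The attainable error is an effective resistance, and a ratio of permanents attains it under a connectivity condition whose logarithmic order cannot be improved in general.

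Three questions remain. The first is whether a near-linear-time estimator has the same guarantee without prior knowledge of the shifts. The second is how to characterize the minimax error on each individual network when the connectivity condition fails. The third is how far the analysis extends to loggers trained on earlier logs, and to shifts that affect contexts or actions differently.
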